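# Class-Agnostic Distribution Correction Can Take Exponential Time at Any Fixed Target Update Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods try to stabilize Q-learning by reweighting its training data according to visitation frequencies, Bellman errors or estimated value errors. Their weights depend on the function class only through past fits. We study all such rules in exact fitted Q-iteration, with one full-support regression per iteration, discount $\gamma$, $A$ actions and target update rate $\eta$. A rule may be adaptive, randomized and computationally unbounded, and it is given the MDP and $Q^*$.

If $\gamma^2A>1$, then for every fixed $\eta$, every such rule suffers constant value error and policy loss for $2^{\Omega(|\mathcal S|)}$ iterations on some bounded convex class containing $Q^*$. The constants depend on $\gamma,A,\eta$, and the class is a polytope with exponentially many constraints. A rule that is shown the class converges geometrically on the same instance. The condition $\gamma^2A>1$ is sharp.

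Letting $\eta$ shrink with the desired accuracy removes the obstruction. We give closed-form weights, computed from past errors against $Q^*$, that reach value error $\varepsilon$ on every realizable convex class of radius one in $\tilde O\big(\log A/((1-\gamma)^2\varepsilon)\big)$ iterations, whatever the number of states.

## 1 Introduction

Q-learning with function approximation can fail to remove its own errors, even when it sees every transition and can represent $Q^*$. Kumar, Gupta and Levine [1] describe this as missing *corrective feedback*. They propose to restore it by changing the training distribution: they derive weights from the error against $Q^*$ and approximate them with an algorithm, DisCor. They close by asking for methods in which corrective feedback is guaranteed.

DisCor shares a convenient property with prioritized replay [2] and with later schemes [3, 4]. Its weights are computed from transitions and previous Q-functions, and they never consult the geometry of the function class. We call such rules *class-agnostic*, or simply *agnostic*. Much work in this area seeks better estimates of the quantities that these rules use. We ask what would be possible if every such estimate were perfect.

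Our first contribution is a lower bound for all agnostic rules at once. When $\gamma^2A>1$ and the target update rate is fixed, a bounded, realizable, convex class can keep any of them away from $Q^*$ for a time exponential in the number of states (Theorem 3.2). The rule already knows $Q^*$. What it lacks is knowledge of where the next regression will overshoot. When $\gamma^2A\le1$, a fixed distribution suffices (Theorem 3.3). For realizable linear classes with hard updates and $\gamma\ge0.95$, the worst-case cost is the dimension times the horizon, up to a logarithm (Proposition 3.1).

Our second contribution is an agnostic rule that does guarantee corrective feedback on bounded convex classes (Theorem 4.1). It needs pointwise estimates of the errors of past fits, and it reaches an error floor proportional to the target update rate. Together, the results show that slowing the targets is necessary and sufficient for agnostic reweighting to reach arbitrary accuracy in subexponential time, in the worst case with $\gamma^2A>1$.

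## 2 Preliminaries

Consider a finite MDP with states $\mathcal S$, $A\ge2$ actions, reward $r$, discount $\gamma\in(0,1)$ and a full-support initial distribution $\nu$. Put $H=1/(1-\gamma)$. We write $\max Q$ for the function $s\mapsto\max_aQ(s,a)$, and $(PV)(s,a)=\mathbb E[V(s')\mid s,a]$. The Bellman operator is $\mathcal B^*Q=r+\gamma P\max Q$, with fixed point $Q^*$. A policy $\pi$ has return $J(\pi)$ and normalized discounted occupancy $d^\pi$.

Let $\mathcal Q$ be a closed convex class. From $Q_1\in\mathcal Q$, weighted fitted Q-iteration computes

$$
y_k=\mathcal B^*Q_k,\qquad g_k=\arg\min_{g\in\mathcal Q}\mathbb E_{p_k}\big[(g-y_k)^2\big],\qquad Q_{k+1}=(1-\eta)Q_k+\eta g_k. \tag{1}
$$

Each $p_k$ is a full-support distribution on state-action pairs. The rate $\eta=1$ gives hard target updates. A rate $\eta\in(0,1)$ gives soft updates in function space. We call $\mathcal Q$ *admissible* if $Q^*\in\mathcal Q$ and $\|Q-Q^*\|_\infty\le1$ for all $Q\in\mathcal Q$.

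**Definition 2.1.** An *agnostic rule* chooses $p_k$ as any measurable function of the MDP, $\eta$, the history $(Q_1,g_1,\dots,g_{k-1})$ and a private random seed.

This covers the exact, full-support versions of on-policy sampling, replay mixtures, prioritized replay, occupancy weighting and DisCor. It also covers their variants that use true errors against $Q^*$. It does not cover rules that refit the same target several times before committing to a distribution.

Let $\pi_k$ be greedy for $Q_k$. We use the value error of [1] and a stronger version of it:

$$
\mathcal E_k=\mathbb E_{d^{\pi_k}}|Q_k-Q^*|,\qquad \bar{\mathcal E}_k=\max_\pi\mathbb E_{s\sim d^\pi}\max_a|Q_k-Q^*|(s,a).
$$

Clearly $\mathcal E_k\le\bar{\mathcal E}_k$. The performance difference identity gives $J(\pi^*)-J(\pi_k)\le2H\bar{\mathcal E}_k$.

Finally, let $\mu_\alpha$ be the state-action occupancy of the uniform policy, started from $\nu$, with discount $\alpha\in(0,1)$. For all $s,a,t$ and all policies $\pi$,

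$$
(\mu_\alpha P)(s)\le\frac A\alpha\,\mu_\alpha(s,a),\qquad \Pr\nolimits^\pi(s_t=s)\le\frac{A^{t+1}}{(1-\alpha)\alpha^t}\,\mu_\alpha(s,a). \tag{2}
$$

The first inequality follows from the flow equation. The second holds because any action probability is at most $A$ times the uniform one.

## 3 The Limits of Agnostic Distribution Correction

### 3.1 A Didactic Example

Take $\eta=1$, two actions and zero rewards, so that $Q^*=0$. At some state, suppose the class allows only multiples of $(1,\frac12)$, or only multiples of $(\frac12,1)$, and the rule does not know which. Let an erroneous target $(v,v)$ arrive, with $v>0$. If the action with the larger feature has relative weight $w$, the fitted state value is

$$
v\cdot\frac{2+2w}{1+3w}. \tag{3}
$$

A rule that knows the class takes $w$ close to one and almost avoids overshoot. An agnostic rule must guess. With probability at least one half it has $w\le\frac12$, and the error grows by a factor of at least $6/5$. The fit reveals the right choice, but the error has by then moved on to the preceding state.

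Chaining this example determines the cost of agnosticism for linear classes. The proof is in Appendix D.

**Proposition 3.1 (Linear classes).** *Let $\eta=1$ and $\|Q_1-Q^*\|_\infty\le1$.*

*(a) For $A=2$, $\gamma\ge0.95$ and every $d\ge1$, there are an MDP and such a $Q_1$ with the following property. For each agnostic rule, some realizable linear class of dimension $d+6$ gives $\|Q_{d+1+t}-Q^*\|_\infty\ge1.04^d\gamma^t$ for all $t\ge0$, with probability at least $\frac12$.*

*(b) On every MDP, one agnostic rule has $\|Q_k-Q^*\|_\infty\le\varepsilon$ after $O\big(Hd\log(HA|\mathcal S|)+H\log(1/\varepsilon)\big)$ iterations, on every realizable linear class of dimension $d$.*

### 3.2 Theoretical Analysis

A linear class can surprise the rule only once per dimension. Our main result shows that a convex class can do so exponentially often, and that these surprises can sustain an error throughout.

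**Theorem 3.2 (Exponential lower bound for all agnostic rules).** *Fix $\gamma$ and $A$ with $\gamma^2A>1$, and fix $\eta\in(0,1]$. There are constants $c>0$ and $L\in\mathbb N$, and MDPs with $A$ actions and arbitrarily many states, with the following property. For every agnostic rule there are an admissible polytope $\mathcal Q$ and a $Q_1\in\mathcal Q$ such that, with probability at least $1-\exp(-c|\mathcal S|)$,*

$$
\mathcal E_k\ge c\quad\text{and}\quad J(\pi^*)-J(\pi_k)\ge c\qquad\text{for all }2\le k\le\exp(c|\mathcal S|),
$$

*and $\|Q_k-Q^*\|_\infty\ge\eta$ for every $k\equiv1\pmod L$ in this range.*

*On the same instance, a rule that is shown $\mathcal Q$ achieves $\|Q_k-Q^*\|_\infty\le(1-\eta/H)^{k-L-1}$ for all $k>L$.*

**Proof (Sketch).** Appendix A has the full proof. The MDP is a forest of $A$-ary trees of constant depth $T$, whose leaves lead back to the roots along an expander. Overestimates sit in a random set $U_{j-1}$ of trees. Backups carry them to the roots and then to many other leaves, shrinking their height by roughly $\gamma^T$.

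At one particular iteration, the resulting targets violate the $j$-th constraint of the class. The regression can meet this constraint by lowering many leaves or by raising a few hidden leaves in a new random set $U_j$. Since each tree has $A^T$ leaves and $\gamma^{2T}A^T$ is large, the hidden leaves can be made both cheap to raise and too few to settle the constraint alone. Those with low weight are then raised all the way to one, and the cycle restarts. The sets $U_j$ overlap little, so exponentially many constraints coexist and each stays invisible until its turn. ∎

The condition on $\gamma$ cannot be weakened, even at the boundary.

**Theorem 3.3 (Sharpness).** *Suppose $\gamma^2A\le1$. For every MDP, $\eta\in(0,1]$ and $\varepsilon\in(0,\frac12)$, there is a fixed distribution that gives $\bar{\mathcal E}_k\le\varepsilon$ on every admissible class for all $k\ge C\log^3(1/\varepsilon)$. The constant $C$ depends only on $\gamma,A,\eta$.*

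The proof is in Appendix B.

### 3.3 Consequences

1. **Better error estimates are not enough.** The rule in Theorem 3.2 knows every past value error, Bellman error and occupancy exactly.
2. **No fixed amount of target averaging is enough.** The error floor depends on $\eta$, but it is positive for every $\eta$.
3. **The hard regime includes ordinary discount factors.** With two actions it begins at $\gamma>1/\sqrt2$.

## 4 A Distribution with Guaranteed Corrective Feedback

The lower bound works because a single unforeseen overshoot can replenish the error. When $\eta$ is small, one overshoot has little effect on the targets, and the rule can respond before it is repeated.

We maintain a moving average $\Delta_k$ of the errors of past fits. Let $x_k$ take values in $[0,1]$ and estimate $|g_k-Q^*|$ to within $\zeta$ at every state-action pair. Starting from $\Delta_1\equiv1$, define

$$
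p_k\;\propto\;\mu_{1/2}\cdot\frac{\exp\big(\Delta_k/(4\eta)\big)}{\gamma P\max\Delta_k+2\zeta},\qquad \Delta_{k+1}=(1-\eta)\Delta_k+\eta x_k. \tag{4}
$$

**Theorem 4.1.** *Let $0<\eta\le\frac12$ and $0\le\zeta\le\frac12$. Let $\mathcal Q$ be closed and convex, with $\|Q-Q^*\|_\infty\le1$ for all $Q\in\mathcal Q$ and $\|f-Q^*\|_\infty\le\zeta$ for some $f\in\mathcal Q$. On every MDP and from every $Q_1\in\mathcal Q$, the weights (4) give*

$$
\bar{\mathcal E}_k\le\exp\big(-\eta(k-1)/H\big)+8\eta H\log(2A)+5H\zeta.
$$

*If $\nu$ is uniform, then $\|Q_k-Q^*\|_\infty$ obeys the same bound with $4\eta\log|\mathcal S|$ added.*

**Proof (Sketch).** Appendix C has the full proof. We use a soft maximum of $\Delta_k$ as a potential. The denominator in (4) bounds the error of the target. With this denominator, the optimality condition of least squares shows that fitting error in excess of the target error does not increase the potential. The backup multiplies the potential by $\gamma$ and adds $O(\eta\log A)$. ∎

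With $\zeta=0$ and $\eta=\varepsilon/(16H\log 2A)$, the value error is at most $\varepsilon$ after

$$
O\big(H^2\log(2A)\,\varepsilon^{-1}\log(2/\varepsilon)\big)
$$

iterations. This bound involves no dimension, concentrability coefficient, action gap or inherent Bellman error. In sup norm, the error floor is within a factor $O(H\log A+\log|\mathcal S|)$ of the floor $\eta$ in Theorem 3.2.

## 5 The Hedged Correction Algorithm

**Algorithm 1.** Set $\Delta_1\equiv1$. For $k=1,2,\dots$:

1. Form $p_k$ by (4).
2. Fit $g_k$ to $\mathcal B^*Q_k$ by least squares under $p_k$.
3. Estimate $x_k\approx|g_k-Q^*|$.
4. Move $Q_k$ toward $g_k$, and $\Delta_k$ toward $x_k$, both at rate $\eta$.

**Intuitive explanation.** The denominator of (4) keeps the central idea of DisCor: a transition with an unreliable target should count for less. The numerator gives exponentially more weight to pairs where the fits have persistently been wrong. This is how the rule learns where the class tends to overshoot. The exponent has the opposite sign to the factor $\exp(-|Q_k-Q^*|)$ in the distribution derived in [1].

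**Details.** Step 3 is a strong requirement. An agnostic rule can carry it out from the MDP by tabular planning, but we do not give a sample-efficient method. Like the oracle analysis in [1], Theorem 4.1 describes what reweighting can achieve once errors can be estimated.

## 6 Related Work

**Replay weights.** Kumar et al. [1] state a lower bound of $\Omega(\gamma^{-T})$ iterations for on-policy and replay distributions on trees with $2^T$ states. For fixed $\gamma$ this is polynomial in the number of states, and it concerns two particular rules. Theorem 3.2 is exponential in the number of states and includes DisCor itself. The ideal weights in [1] and [4] refer to the fit that is about to be computed. Their algorithms substitute past quantities and are agnostic. Kolter [5] chooses distributions using the features, which our lower bound does not restrict.

**Stability through the distribution.** On-policy and emphatic weights stabilize linear policy evaluation [6, 7], and occupancy weights remove Bellman completeness from fitted evaluation [8]. For control, the closest positive result is by van der Laan and Kallus [9]. They prove convergence of occupancy-weighted soft iteration with temperature annealing, assuming a norm interpolation inequality and small approximation error along the temperature path. They reach the hard maximum under a margin condition. Theorem 4.1 needs none of these assumptions, but it needs value-error estimates, whereas they need occupancy ratios and obtain finite-sample bounds. The strict case $\gamma^2A<1$ of Theorem 3.3 is a familiar contraction argument in the spirit of [10]. Lee [11] studies soft and periodic targets for linear Q-learning.

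**Lower bounds.** Statistical lower bounds under realizability [12, 13, 14] reveal the class and hide the MDP. We reveal the MDP and hide the class. Our construction uses overestimation by the maximum [15], and the device from oracle complexity of exposing one hidden piece at a time [16]. Proposition 3.1(a) resembles the error amplification in [13] and the exponential transient in black-box control [17].

**Techniques.** Theorem 4.1 adapts exponential weights [18] and their use, with averaging, to obtain sup-norm guarantees from least squares [19]. Proposition 3.1(b) uses the standard principle behind iteratively reweighted least squares, that optimality conditions can be absorbed into weights. See [20] for a version of that principle in experience replay.

## 7 Discussion, Future Work and Open Problems

For $\gamma^2A>1$, complete knowledge of the MDP does not let a reweighting rule guarantee corrective feedback in subexponential time at a fixed target rate. A target rate proportional to the desired accuracy does.

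Three questions remain. First, our hard class is an engineered polytope, and Proposition 3.1(b) rules out an exponential bound for linear classes with hard updates. We do not know where neural networks lie. Second, it is open how many refits of each target can replace slow averaging. Third, it would be valuable to find conditions under which the estimates in Algorithm 1 can be learned from samples.

# Appendices

## A Detailed Proof of Theorem 3.2

### A.1 Parameters

Let $T$ be a large integer, and put $D=A^T$, $\beta=\gamma^T$ and $\kappa=T^{-4}$. The law of a sum of $T$ geometric variables with success probability $\eta$ is

$$
q_T(t)=\binom{t-1}{T-1}\eta^T(1-\eta)^{t-T}\quad(t\ge T),\qquad q_T(t)=0\quad(t<T).
$$

For $\xi\in[0,1]$ define $h=\beta\,[(1-\xi)q_T+\xi\gamma q_{T+1}]$, so that $\sum_th(t)\le\beta$. This will be the response of the targets to a single overshoot. We need it to have one clear peak.

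**Lemma A.1.** *For all large $T$ there are $\xi\in[0,1]$ and $L\ge T$ such that $h(t)\le h(L)-\kappa\beta$ for every integer $t\ne L$.*

*Proof.* If $\eta=1$, take $\xi=0$ and $L=T$. Otherwise write $\xi=z/(z+\gamma)$ with $z\in[0,1]$. Then $h=\frac{\beta\gamma}{z+\gamma}f_z$, where for $t\ge T$

$$
f_z(t)=q_T(t)+zq_{T+1}(t)=q_T(t)\big(1+zv(t)\big),\qquad v(t)=\frac{\eta(t-T)}{(1-\eta)T}.
$$

Both $q_T$ and $q_{T+1}$ strictly decrease for $t>T/\eta$, so every maximizer of $f_z$ lies in $[T,2T/\eta]$. Since $f_z$ is affine in $z$, the set of $z$ for which a given integer is a maximizer is an interval. Hence some $L$ is a maximizer throughout an interval of length at least $\eta/(2T)$.

For $t\ge T$ with $t\ne L$,

$$
\frac{d}{dz}\log\frac{f_z(t)}{f_z(L)}=\frac{v(t)}{1+zv(t)}-\frac{v(L)}{1+zv(L)}.
$$

The map $v\mapsto v/(1+zv)$ is increasing, $v(L)=O(1)$, and $|v(t)-v(L)|=\Omega(1/T)$. So this derivative has constant sign and magnitude $\Omega(1/T)$, uniformly in $t$ and $z$. The ratio is at most one throughout the interval. At its midpoint it is therefore at most $1-\Omega(T^{-2})$. For $t<T$ the ratio is zero.

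By Markov's inequality, $q_T$ has at least half its mass on $t\le2T/\eta$, so $f_z(L)\ge\eta/(4T)$. Thus $h(L)-h(t)=\Omega(\beta T^{-3})$, which exceeds $\kappa\beta$ for large $T$. ∎

Define

$$
\rho=\frac{\kappa}{100},\qquad \delta=\frac{\rho\kappa}{8},\qquad \omega=\rho\kappa\beta,\qquad \theta=\rho h(L)-\frac\omega2,
$$

$$
\sigma=\frac{2\beta}{\sqrt D},\qquad b=1+\frac{16}{\omega},\qquad R=\Big\lceil\frac2\delta\log\frac4\delta\Big\rceil.
$$

Lemma A.1 with $t=0$ gives $\rho h(L)\ge\omega$, so $\theta\ge\omega/2$. Fix $T$ large enough that

$$
\beta^2\le\frac\omega{10},\qquad \frac{bR}{D}\le\frac\omega8,\qquad \frac{32\sigma}{\omega}\le\frac\delta2. \tag{5}
$$

This is possible because $1/\rho$, $1/\kappa$, $1/\delta$ and $R$ are polynomially bounded in $T$, whereas $1/\beta$, $D$ and $\beta^2D=(\gamma^2A)^T$ grow exponentially. All these parameters are now constants depending only on $\gamma,A,\eta$.

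### A.2 The MDP

Let $n$ be a large multiple of $1/\rho$. By [21], for every $n$ and every $D\ge3$ there is a $D$-regular bipartite multigraph on $n+n$ vertices whose biadjacency matrix has second singular value at most $2\sqrt{D-1}$. Let $\Gamma(s,e)\in[n]$ be the $e$-th neighbor of $s\in[n]$. By Cauchy–Schwarz, every $F:[n]\to[0,\beta]$ satisfies

$$
\frac1n\sum_s\Big|\frac1D\sum_eF(\Gamma(s,e))-\frac1n\sum_uF(u)\Big|\le\sigma. \tag{6}
$$

The MDP has the following parts.

- Each $s\in[n]$ is the root of a complete $A$-ary tree with $T$ levels of states. Above the last level, actions move to the corresponding children. The $D$ state-action pairs of the last level are the *exits* $(s,e)$, $e\in[D]$.
- Each root $u$ has a delay state, all of whose actions lead to $u$.
- Exit $(s,e)$ leads to the root $\Gamma(s,e)$ with probability $1-\xi$, and to that root's delay state otherwise.
- Each tree state $x$ has a test state $\hat x$. Its first action pays $-r_0$ and leads to $x$. Its other actions lead to an absorbing state.

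All other rewards are zero, and $\nu$ is uniform. We take $r_0=\eta\gamma c_0/2$, where $c_0=\eta(1-\eta)^L$ if $\eta<1$ and $c_0=\beta$ if $\eta=1$. Thus $|\mathcal S|=\Theta(n)$, and $Q^*$ vanishes except that $Q^*(\hat x,1)=-r_0$.

### A.3 The Random Class

Let $K=\lceil\exp(c_1n)\rceil$ for a small constant $c_1>0$. Draw the following independently:

- uniform subsets $U_0,\dots,U_K$ of $[n]$, each of size $\rho n$;
- for $1\le j\le K$ and $s\in[n]$, a set $I_j(s)$ formed by $R$ independent uniform draws from $[D]$.

The *hidden exits* of stage $j$ are $Z_j=\{(s,e):s\in U_j,\ e\in I_j(s)\}$. Put

$$
\chi_j(s,e)=\mathbf 1\{\Gamma(s,e)\in U_{j-1}\}-b\,\mathbf 1\{(s,e)\in Z_j\},\qquad \ell_{j,s}(g)=\frac1D\sum_e\chi_j(s,e)\,g(s,e).
$$

The class $\mathcal Q$ consists of all $g$ in the box $0\le g-Q^*\le1$ that satisfy, for $j=1,\dots,K$,

$$
\frac1n\sum_s\big(\ell_{j,s}(g)-\theta\big)_+\le\sigma. \tag{$C_j$}
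$$

It is an admissible polytope.

Let $g_0-Q^*$ be the indicator of the exits $\{(s,1):s\in U_0\}$. Set $Q_0=Q^*$ and $Q_1=(1-\eta)Q_0+\eta g_0$. Then $\ell_{j,s}(Q_1)\le1/D\le\theta$, so $Q_1\in\mathcal Q$.

### A.4 Main Argument

Fix an agnostic rule. We define a *reference run* for $1\le k\le KL$ by changing the fit in (1). If $k=jL$, let $g_k$ be the $p_k$-projection of $y_k$ onto the intersection of the box with the single constraint $(C_j)$. Otherwise let $g_k=y_k$. The Bellman operator maps the box into itself, so this run stays in the box. We will show that it coincides with the true run with high probability.

**Step 1: The good event.** In the reference run, $p_{jL}$ depends only on the seed and on the sets with index less than $j$. For each root $s$, call its $\lceil\delta D/2\rceil$ exits of smallest $p_{jL}$-weight *light*, breaking ties by index. Call $s$ *missed* at stage $j$ if $I_j(s)$ contains no light exit.

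Given the past, roots are missed independently, each with probability at most $(1-\delta/2)^R\le\delta/4$. By Hoeffding's inequality, more than $\delta n/2$ roots are missed with probability at most $\exp(-\delta^2n/8)$. Its version for sampling without replacement gives $\Pr(|U_i\cap U_j|>2\rho^2n)\le\exp(-2\rho^3n)$ for $i\ne j$.

For small $c_1$ and large $n$, a union bound shows that the following hold together with probability at least $1-\exp(-c_1n)$:

- at most $\delta n/2$ roots are missed at each stage;
- $|U_i\cap U_j|\le2\rho^2n$ for all $i\ne j$.

The rest of the argument is deterministic on this event.

**Step 2: Propagation of errors.** The constraints $(C_j)$ involve only exits, so $g_k=y_k$ at every other pair. On the trees and delay states,

$$
Q_k=\sum_{0\le i<k}\eta(1-\eta)^{k-1-i}g_i.
$$

Each tree level therefore convolves with a geometric law, takes a maximum over actions, and passes the result on with a factor $\gamma$. A delay state adds one more convolution and one more factor $\gamma$.

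The target at an exit has the form $y_k(s,e)=Y_k(\Gamma(s,e))$. Following a single path gives a lower bound on $Y_k$, and moving the maxima inside the convolutions gives an upper bound:

$$
\max_e\sum_{0\le i<k}h(k-i)\,g_i(u,e)\;\le\;Y_k(u)\;\le\;\sum_{0\le i<k}h(k-i)\max_eg_i(u,e). \tag{7}
$$

In particular $0\le Y_k\le\beta$.

**Step 3: The form of the fit.** Let $k=jL$. The point $Q^*$ satisfies $(C_j)$ strictly, so this constraint has a Lagrange multiplier. Every subgradient of its left side is a nonnegative combination of the functionals $\ell_{j,s}$. Hence there are $\lambda_s\ge0$ such that

$$
g_k(s,e)=\operatorname{clip}_{[0,1]}\Big(y_k(s,e)-\frac{\lambda_s\,\chi_j(s,e)}{p_k(s,e)}\Big). \tag{8}
$$

It follows that $g_k\le y_k$ outside $Z_j$. For every $i\ge0$ we therefore have

$$
\max_eg_i(u,e)\le\beta+\mathbf 1\{i=jL\text{ and }u\in U_j\text{ for some }j\ge0\}.
$$

Substituting into (7) gives

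$$
Y_k(u)\le\beta^2+\sum_{j=0}^Kh(k-jL)\,\mathbf 1\{u\in U_j\}. \tag{9}
$$

**Step 4: The reference run is the true run.** For $1\le m\le K$ define

$$
X_{k,m}(s)=\frac1D\sum_{e:\,\Gamma(s,e)\in U_{m-1}}y_k(s,e),\qquad \bar X_{k,m}=\frac1n\sum_{u\in U_{m-1}}Y_k(u).
$$

By (6),

$$
\frac1n\sum_s|X_{k,m}(s)-\bar X_{k,m}|\le\sigma. \tag{10}
$$

Suppose $k\ne mL$. Then (9), the overlap bound, Lemma A.1 and (5) give

$$
\bar X_{k,m}\le\beta^2+\rho\,h\big(k-(m-1)L\big)+2\rho^2\beta\le\frac\omega{10}+\rho h(L)-\omega+\frac\omega{50}\le\theta-\frac\omega4. \tag{11}
$$

The fit is nonnegative on exits, and it exceeds the target on at most $R$ exits of each root. Using $R/D\le\omega/8$,

$$
\ell_{m,s}(g_k)\le X_{k,m}(s)+\frac RD\le\theta+X_{k,m}(s)-\bar X_{k,m}.
$$

By (10), $g_k$ satisfies $(C_m)$. If $k=mL$, it satisfies $(C_m)$ by definition.

Thus $g_k$ belongs to $\mathcal Q$ and minimizes the regression loss over a superset of $\mathcal Q$. It is the true fit, and by induction the two runs coincide for $k\le KL$.

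**Step 5: The error is regenerated.** Call $s\in U_j$ *lit* at stage $j$ if $g_{jL}(s,e)=1$ for some $e$. We claim that at most $\delta n$ roots of $U_j$ are unlit. This holds for $j=0$.

Assume it for $j-1$ and let $k=jL$. The lower bound in (7) gives

$$
\bar X_{k,j}\ge(\rho-\delta)h(L)\ge\rho h(L)-\frac\omega8=\theta+\frac{3\omega}8.
$$

Apply Markov's inequality to (10) and to $(C_j)$. All but $32\sigma n/\omega\le\delta n/2$ roots satisfy both

$$
X_{k,j}(s)\ge\theta+\frac{5\omega}{16}\qquad\text{and}\qquad\ell_{j,s}(g_k)\le\theta+\frac\omega{16}.
$$

For such a root,

$$
\frac1D\sum_{e:\,\Gamma(s,e)\in U_{j-1}}(y_k-g_k)(s,e)\;\ge\;X_{k,j}(s)-\ell_{j,s}(g_k)-\frac{bR}D\;\ge\;\frac\omega8.
$$

Each summand is at most $\beta$. So at least $\omega D/(16\beta)=\delta D/2$ exits of $s$ have $y_k-g_k\ge\omega/16$. By (8) and $\chi_j\le1$, each of them satisfies

$$
\lambda_s/p_k(s,e)\ge\omega/16.
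$$

The light exits have the smallest weights, so they all satisfy this inequality too.

If in addition $s\in U_j$ and $s$ is not missed, then some light exit of $s$ lies in $Z_j$. At that exit $\chi_j\le1-b=-16/\omega$, and (8) gives $g_k(s,e)=1$. At most $\delta n/2+\delta n/2$ roots have been excluded, which proves the claim.

**Step 6: Value error and policy loss.** Let $k=jL+t$ with $0\le j<K$ and $1\le t\le L$. For each root $s$ lit at stage $j$, some exit has $Q_{jL+1}(s,e)\ge\eta$. This proves the sup-norm statement.

Moreover, some state $x$ in the tree of $s$ has $\max_aQ_k(x,a)\ge c_0$. If $\eta<1$, the exit itself retains a value of at least $\eta(1-\eta)^{t-1}$. If $\eta=1$, then $L=T$, and the state $t-1$ levels above the exit has value at least $\gamma^{t-1}$.

There are at least $(\rho-\delta)n$ such states $x$. At each of them $Q^*(x,\cdot)=0$ and $d^{\pi_k}(x)\ge(1-\gamma)/|\mathcal S|$. Hence

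$$
\mathcal E_k\ge(1-\gamma)\,c_0\,(\rho-\delta)\,n/|\mathcal S|.
$$

At the corresponding test states, $Q_{k+1}(\hat x,1)\ge-r_0+\eta\gamma c_0=r_0$, while the other actions keep the value zero. So $\pi_{k+1}$ takes the costly action there, and

$$
J(\pi^*)-J(\pi_{k+1})\ge r_0\,(\rho-\delta)\,n/|\mathcal S|.
$$

Both bounds are $\Omega(1)$. By averaging, some fixed realization of the sets makes the good event hold with probability at least $1-\exp(-c_1n)$ over the seed alone. Taking $c$ small proves the lower bound.

**Step 7: A rule that knows the class.** The realization just chosen satisfies the overlap bound. Use uniform weights except at $k=L$. There, use unnormalized weight $1$ on $Z_1$ and $1/(nD)$ elsewhere. Consider the run that projects onto the box and $(C_1)$ at $k=L$, and sets $g_k=y_k$ at every other time.

Take $y_L$ and replace it by zero on the exits outside $Z_1$. This function satisfies $(C_1)$ and has unnormalized loss at most $\beta^2$. Hence $g_L\le2\beta$ on $Z_1$, and by (8) on all exits. Inequality (9) now becomes

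$$
Y_k(u)\le2\beta^2+h(k)\,\mathbf 1\{u\in U_0\}.
$$

For every $(k,m)\ne(L,1)$, it follows that

$$
\bar X_{k,m}\le\frac\omega5+\big(\rho h(L)-\omega\big)+\frac\omega{50}\le\theta-\frac\omega4.
$$

As in Step 4, this is the true run. For $k>L$ it applies the map $(1-\eta)I+\eta\mathcal B^*$, which contracts the sup norm by the factor $1-\eta/H$. ∎

## B Proof of Theorem 3.3

Fix an integer $m\ge1$ and define $\alpha$ by $\alpha^{-m}=1+\frac1{8m}$. Use $p_k=\mu_\alpha$ throughout, and let $\|\cdot\|$ be its $L^2$ norm. Put $e_k=|Q_k-Q^*|$, $z_k=|g_k-y_k|$ and $q=1-\eta/H$.

**Step 1: Residuals reduce the squared error.** By Jensen's inequality and (2), every $x\ge0$ satisfies

$$
\|\gamma P\max x\|^2\le\frac{\gamma^2A}{\alpha}\|x\|^2\le\frac{\|x\|^2}{\alpha}.
$$

Projection onto a convex set containing $Q^*$ gives $\|g_k-Q^*\|^2\le\|y_k-Q^*\|^2-\|z_k\|^2$. Since $|y_k-Q^*|\le\gamma P\max e_k$, convexity of the square yields

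$$
\|e_{k+1}\|^2\le\alpha^{-1}\|e_k\|^2-\eta\|z_k\|^2.
$$

With $S=\eta\sum_{i=0}^{m-1}\|z_{k+i}\|^2$, we obtain

$$
\|e_{k+m}\|^2\le\Big(1+\frac1{8m}\Big)\|e_k\|^2-S. \tag{12}
$$

**Step 2: Small residuals also give progress.** On nonnegative functions, the map $Gx=(1-\eta)x+\eta\gamma P\max x$ is monotone, subadditive and positively homogeneous. It multiplies the sup norm by at most $q$, and $\|\cdot\|$ by at most $\alpha^{-1/2}$.

Iterating $e_{k+1}\le Ge_k+\eta z_k$ gives $\|e_{k+m}\|\le q^m+\sqrt2\,\eta\sum_{i=0}^{m-1}\|z_{k+i}\|$. By Cauchy–Schwarz,

$$
\|e_{k+m}\|^2\le2q^{2m}+4mS. \tag{13}
$$

**Step 3: Combining the bounds.** Adding $4m$ times (12) to (13) and rearranging,

$$
\|e_{k+m}\|^2-4q^{2m}\le\Big(1-\frac1{8m+2}\Big)\big(\|e_k\|^2-4q^{2m}\big).
$$

Since $\|e_k\|\le1$ for all $k$, we get $\|e_k\|^2\le5q^{2m}$ for all $k\ge C'm^3$, where $C'$ depends only on $q$.

For $t<m$ and any policy, (2) and $\gamma^2A\le1$ give

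$$
\gamma^t\,\mathbb E^\pi\max_ae_k(s_t,a)\le\sqrt{\frac{2A}{1-\alpha}}\;\|e_k\|.
$$

The times $t\ge m$ contribute at most $\gamma^m\le q^m$ to $\bar{\mathcal E}_k$. As $1/(1-\alpha)=O(m^2)$, we conclude that $\bar{\mathcal E}_k=O(m^2q^m)$. A suitable $m=O(\log(1/\varepsilon))$ finishes the proof. ∎

## C Proof of Theorem 4.1

Write $\mu=\mu_{1/2}$, $\tau=4\eta$ and $M_k=\gamma P\max\Delta_k+2\zeta$. Define

$$
\Psi(x)=\tau\log\mathbb E_\mu\exp(x/\tau).
$$

This functional is monotone and convex, with $\Psi(0)=0$ and $\Psi(x+c)=\Psi(x)+c$ for constants $c$.

By induction, $0<\Delta_k\le1$ and $|Q_k-Q^*|\le\Delta_k+\zeta$. Consequently $|y_k-f|\le M_k$ and $0<M_k\le2$.

**Step 1: The regression.** Put $u=|g_k-f|\le2$ and $z=u-M_k$. Pointwise, $u(u-M_k)\le(g_k-f)(g_k-y_k)$. The optimality condition for $g_k$ therefore gives

$$
\mathbb E_{p_k}[u(u-M_k)]\le0. \tag{14}
$$

Let $\lambda=\frac{\eta}{(1-\eta)\tau}\le\frac12$. Then $\lambda z\le1$ and $\lambda\le1/M_k$. Since $\exp(t)\le1+t+t^2$ for $t\le1$,

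$$
\exp(\lambda z)\le1+\lambda\Big(z+\frac{z^2}{M_k}\Big)=1+\lambda\,\frac{u(u-M_k)}{M_k}.
$$

Multiply by $\mu\exp(\Delta_k/\tau)$ and sum. By (4), the last term becomes a positive multiple of the left side of (14). Hence

$$
\Psi(\Delta_k+\lambda\tau z)\le\Psi(\Delta_k). \tag{15}
$$

**Step 2: The backup.** Jensen's inequality and (2) give

$$
\mathbb E_\mu\exp\big(P\max\Delta_k/\tau\big)\le\sum_s(\mu P)(s)\sum_a\exp\big(\Delta_k(s,a)/\tau\big)\le2A\,\mathbb E_\mu\exp(\Delta_k/\tau).
$$

Convexity gives $\Psi(\gamma x)\le\gamma\Psi(x)$, so

$$
\Psi(M_k)\le\gamma\Psi(\Delta_k)+\tau\log(2A)+2\zeta. \tag{16}
$$

**Step 3: The recursion.** Since $x_k\le u+2\zeta$,

$$
\Delta_{k+1}\le(1-\eta)(\Delta_k+\lambda\tau z)+\eta(M_k+2\zeta).
$$

By monotonicity, convexity, (15) and (16),

$$
\Psi(\Delta_{k+1})\le(1-\eta/H)\,\Psi(\Delta_k)+\eta\big(\tau\log(2A)+4\zeta\big).
$$

As $\Psi(\Delta_1)=1$,

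$$
\Psi(\Delta_k)\le\exp\big(-\eta(k-1)/H\big)+H\tau\log(2A)+4H\zeta. \tag{17}
$$

**Step 4: From the potential to the error.** For any policy, Jensen's inequality and (2) give

$$
\mathbb E^\pi\max_a\Delta_k(s_t,a)\le\tau\log\mathbb E^\pi\sum_a\exp\big(\Delta_k(s_t,a)/\tau\big)\le\Psi(\Delta_k)+\tau(t+1)\log(2A).
$$

Average with the weights $(1-\gamma)\gamma^t$, under which $t+1$ has mean $H$. This gives $\bar{\mathcal E}_k\le\Psi(\Delta_k)+H\tau\log(2A)+\zeta$, and (17) proves the first claim.

If $\nu$ is uniform, then $\mu\ge1/(2A|\mathcal S|)$ everywhere. So $\|\Delta_k\|_\infty\le\Psi(\Delta_k)+\tau\log(2A|\mathcal S|)$, which proves the second claim. ∎

## D Proof of Proposition 3.1

**Part (a).** Take states $s_0,\dots,s_d$, a state $z$ and an absorbing state, with all rewards zero. For $i\ge1$, both actions at $s_i$ lead to $s_{i-1}$. Both actions at $s_0$ lead to the absorbing state. At $z$, one action leads to $s_d$ and the other stays at $z$.

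At each $s_i$ with $i\ge1$, the class allows the multiples of a vector drawn independently and uniformly from $\{(1,\frac12),(\frac12,1)\}$. The other six coordinates are unconstrained. Let $Q_1$ equal one at $s_0$ and zero elsewhere.

The targets and fits at $s_i$ vanish before iteration $i$, so $p_i$ is chosen independently of the vector at $s_i$. The factor in (3) is always at least one. Given the past, it is at least $6/5$ with probability at least $\frac12$.

By comparison with a fair binomial, with probability at least $\frac12$ this happens in at least $d/2$ of the first $d$ iterations. In that case

$$
\max_aQ_{d+1}(s_d,a)\ge\big(\gamma\sqrt{6/5}\big)^d\ge1.04^d.
$$

The self-loop then gives $\max_aQ_{d+1+t}(z,a)\ge1.04^d\gamma^t$ for $t\ge1$. Averaging over the classes gives one on which this event has probability at least $\frac12$.

**Part (b).** Let $N=A|\mathcal S|$ and $\iota=1/(2H)$. The rule knows the subspace

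$$
W_k=\operatorname{span}\{Q_i-Q^*:i\le k\}\subseteq\mathcal Q.
$$

Put $v=y_k-Q^*$ and $m=\|v\|_\infty\le\gamma\|Q_k-Q^*\|_\infty$. If $m=0$, any weights return $Q^*$. Otherwise let $x$ minimize $\sum_i(x_i-v_i)^2$ over $x\in W_k$ subject to $\|x\|_\infty\le(1+\iota)m$.

There are multipliers $\lambda_i\ge0$, supported on the active coordinates, such that the vector with entries $x_i-v_i+\lambda_i\operatorname{sign}(x_i)$ is orthogonal to $W_k$. At an active coordinate, $x_i-v_i$ has the sign of $x_i$ and magnitude at least $\iota m$. Set $w_i=1+\lambda_i/|x_i-v_i|$ at active coordinates and $w_i=1$ elsewhere. Then $x$ is the $w$-weighted projection of $v$ onto $W_k$.

Taking the inner product of the orthogonal vector with $x$ gives

$$
(1+\iota)m\sum_i\lambda_i=\sum_ix_i(v_i-x_i)\le\frac{Nm^2}4.
$$

Hence $\sum_iw_i\le N+N/(4\iota)\le2HN$. The rule uses $p_k\propto w$, and there are two cases.

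- If $Q_{k+1}-Q^*\in W_k$, then it equals $x$. The sup-norm error shrinks by a factor $\gamma(1+\iota)\le1-\frac1{2H}$.
- Otherwise the dimension of $W_k$ grows, which happens at most $d$ times. Projection does not increase the weighted norm, so $\|Q_{k+1}-Q^*\|_\infty^2\le\sum_iw_iv_i^2\le2HNm^2$.

Therefore

$$
\|Q_k-Q^*\|_\infty\le(2HN)^{d/2}\Big(1-\frac1{2H}\Big)^{k-1-d},
$$

which gives the stated number of iterations. ∎
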